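# Private learning from sample width and Pisier's property (α)

Claude

*Autonomous unpublished manuscript*

**Abstract.** In any metric space, classifiers of large sample width generalize at a rate governed by covering numbers. We ask when this remains true for differentially private learners on the finite subsets of a normed space, with a sample size that does not depend on the subset. We prove that privately separating just two small, distant clusters forces the space to have Pisier's property (α), with a polynomial bound on its constant. For matrix norms invariant under sign changes of rows and columns, this gives a complete answer: such a norm allows private learning exactly when it is equivalent to an entrywise norm of finite cotype. Among unitarily invariant norms, only those equivalent to the Frobenius norm qualify.

*Keywords:* Multi-category classification; Sample width; Differential privacy; Normed spaces

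## 1. Introduction

A multi-category classifier on a metric space $X$ gives each point one of $C$ labels. Its *width* at a point is the distance from that point to the set of points labeled differently. Anthony and Ratsaby [4] bounded the error of any classifier that is correct, with width more than $\gamma$, on a random sample. The space enters their bound only through its diameter and its covering number at radius $\gamma/12$. The bounds of [15] for Lipschitz classifiers are of a similar kind.

The natural learner behind such bounds is the nearest-neighbor rule, which retains its training cases. Margin bounds, with which width bounds are compared in [4], do not require this: in a Hilbert space, large-margin classifiers can be learned under differential privacy with no dependence on the dimension [22,5]. This paper asks whether width, too, can be exploited without disclosing the cases.

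We take the simplest form of the question. The data lie in $N$ balls of unknown position in a normed space, and some classifier is correct on them with width more than $\kappa$ times their radius. Without privacy, $O(N)$ examples suffice in every space. We show that with privacy the answer depends on the linear structure of the space.

- Let $X$ be any normed space. Suppose that, on every finite subset of $X$, two such clusters can be learned to expected error $1/8$ from $m$ examples with $(1,10^{-5}/m)$-privacy. Then $X$ has Pisier's property (α), with constant polynomial in $m\kappa$ (Theorem 5.1).
- For matrix norms invariant under sign changes of rows and columns, this condition is also sufficient. It holds exactly when the norm has finite cotype and is equivalent to one depending only on the absolute values of the entries (Theorem 5.2).
- In the setting of the first statement, the Schatten $p$-norm on $n\times n$ matrices requires $m\kappa\ln(2m)\ge c\,n^{|1/2-1/p|/6}$ (Corollary 5.3). This includes the nuclear and operator norms. In particular, neither finite cotype nor uniform convexity is enough for private learning.

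Earlier work on private classification in metric spaces includes the consistency theorems of [6,16]. For total binary concept classes, private and online learnability are equivalent [2]. The equivalence was recently shown to fail for partial classes, by a construction from random graphs [24]. For known $\gamma$, our two-cluster problem can be learned online with two mistakes, so it exhibits such a failure in classical normed spaces.

Closest in spirit is the theorem of Andoni, Krauthgamer and Razenshteyn [3] that sketchable norms embed linearly into $\ell_{1-\epsilon}$. Private learning is governed by a different property: for $2<p<\infty$, the space $\ell_p$ is not sketchable, but it is privately learnable by Proposition 5.4.

## 2. Probabilistic modeling of private learning

Let $V$ be a finite set and $[C]=\{1,\dots,C\}$. A *learner on $V$* with sample size $m$ is a randomized map from $(V\times[C])^m$ to classifiers $h:V\to[C]$. Its examples are drawn independently from a distribution $P$, and its output is judged by
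$$\mathrm{er}_P(h)=P\{(x,y):h(x)\ne y\}.$$

A randomized map $\mathcal M$ is *$(\varepsilon,\delta)$-private* [12] if
$$\Pr(\mathcal M(\mathbf s)\in S)\le e^\varepsilon\Pr(\mathcal M(\mathbf s')\in S)+\delta$$
for all sets $S$ and all inputs $\mathbf s,\mathbf s'$ differing in one entry. We take $0<\varepsilon\le1$. The letter $c$ denotes positive absolute constants, which may change from line to line.

We use two standard tools.

**(T1)** There is an $(\varepsilon,\delta)$-private procedure which, given a list of items, returns a subset of them. Each item occurring at least $c\,\varepsilon^{-1}\ln(2/\eta\delta)$ times is returned with probability at least $1-\eta$ [8].

**(T2)** For a finite class $\mathcal G$ of classifiers, there is an $(\varepsilon,0)$-private learner with sample size $O(\varepsilon^{-1}\eta^{-2}\ln(2|\mathcal G|/\eta))$ whose error is at most $\min_{h\in\mathcal G}\mathrm{er}_P(h)+\eta$ with probability at least $1-\eta$ [17].

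## 3. The width of a classifier in a normed space

Let $X$ be a real normed space. As in [4], the width of $h:X\to[C]$ at $x$ is
$$w_h(x)=\inf\{\|x-x'\|:h(x')\ne h(x)\}.$$

For $\kappa\ge1$, call a finitely supported distribution $P$ on $X\times[C]$ *$(N,\kappa)$-clustered* if, for some $\gamma>0$:

1. some classifier $h$ has $h(x)=y$ and $w_h(x)>\gamma$ at every $(x,y)$ in the support;
2. the points $x$ of the support are covered by $N$ closed balls of radius $\gamma/\kappa$.

Condition 1 holds exactly when differently labeled points of the support are more than $2\gamma$ apart. For one direction consider their midpoint, and for the other take the nearest-neighbor classifier of the support. The nearest-neighbor rule of a sample errs only in balls that the sample misses, so its expected error is at most $N/m$.

A learner on a finite set $V\subset X$ has *error $\beta$ for $(N,\kappa)$* if its expected error is at most $\beta$ for every $(N,\kappa)$-clustered $P$ supported on $V\times[C]$.

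We call $X$ *privately learnable* if, for some $\kappa$, the following holds for all $N,C,\beta,\varepsilon$. There are sample sizes $m(\delta)=o(1/\delta)$, as $\delta\to0$, such that every finite $V\subset X$ has an $(\varepsilon,\delta)$-private learner with sample size $m(\delta)$ and error $\beta$ for $(N,\kappa)$. The learner may depend on $V$ and use unlimited computation. The size and diameter of $V$ are unrestricted.

For a finite square array of vectors $x_{jk}\in X$, put
$$\Gamma_1=\mathbb E\Big\|\sum_{j,k}g_{jk}x_{jk}\Big\|,\qquad \Gamma_2=\mathbb E\Big\|\sum_{j,k}g_jg'_kx_{jk}\Big\|,$$
where the $g_{jk},g_j,g'_k$ are independent standard Gaussians. Let $\alpha(X)$ be the least constant such that $\Gamma_1\le\alpha(X)\Gamma_2$ and $\Gamma_2\le\alpha(X)\Gamma_1$ for all arrays. The space has *property (α)* if $\alpha(X)<\infty$. This is the Gaussian form of the property introduced by Pisier [23].

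For example, let $S_p^n$ be the space of $n\times n$ matrices with the $\ell_p$-norm of the singular values, and let the $x_{jk}$ be the matrix units. Then $\Gamma_2$ is of order $n$ and $\Gamma_1$ is of order $n^{1/2+1/p}$. Hence
$$\alpha(S_p^n)\ge c\,n^{|1/2-1/p|}\qquad(1\le p\le\infty).\tag{1}$$

## 4. Stability of private mechanisms

### 4.1. Square roots of output distributions

Fix $m$, and put
$$\sigma=1/100,\qquad B=80000\,m,\qquad s=(mB)^{-1/2}.$$
A *mechanism* will mean a $(1,10^{-5}/m)$-private Borel randomized map that takes $m$ *records* in a Euclidean space to a finite set $\Omega$. Let $p_\mu\in\mathbb R^\Omega$ be its output distribution on independent $N(\mu,I)$ records.

Squares and square roots in $\mathbb R^\Omega$ are taken coordinatewise. We write $|\cdot|$ for Euclidean norms, and $\operatorname{Var}Z$ for the mean squared distance of a Hilbert-valued $Z$ from its mean. The letters $g,g',g_i,G$ denote independent standard Gaussian vectors.

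Private algorithms are known to be stable under resampling of their input; see [7]. We need stability under a shift common to all the records.

**Lemma 4.1.** *For every mechanism there is a measurable map $\mu\mapsto\Psi(\mu)\in[0,1]^\Omega$ such that, for all $\mu$:*

*(i) $p_\mu-\Psi(\mu)^2$ is nonnegative, with total mass at most $\sigma^2$;*

*(ii) $\operatorname{Var}\Psi(\mu+s\Pi g)\le\sigma^2$ for every orthogonal projection $\Pi$.*

**Proof.** Given a list $\mathbf u$ of $mB$ records in $m$ blocks of size $B$, choose one record uniformly from each block and run the mechanism. Let $\psi(\mathbf u)$ be the square root of the resulting distribution.

Suppose $\mathbf u,\mathbf u'$ differ in one record. Let $p_0$ be the output distribution given that this record is not chosen, and $p_1,p_1'$ the two distributions given that it is. By privacy, $r=(p_1-ep_0)_++(p_1'-ep_0)_+$ has total mass at most $2\delta$, where $\delta=10^{-5}/m$.

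Put $q=(1-1/B)p_0\ge p_0/2$. Both $\psi(\mathbf u)^2$ and $\psi(\mathbf u')^2$ lie between $q$ and $q+(ep_0+r)/B$. Since
$$\big(\sqrt{q+a+b}-\sqrt q\big)^2\le \frac{a^2}{2q}+2b\qquad(a,b\ge0),$$
with $0/0$ read as $0$, we obtain $|\psi(\mathbf u)-\psi(\mathbf u')|^2\le 8/B^2+4\delta/B$. For independent $N(\mu,I)$ records, the Efron–Stein inequality now gives
$$\operatorname{Var}\psi\le 4m/B+2m\delta\le\sigma^2.$$
Define $\Psi(\mu)=\mathbb E\psi$. As $\mathbb E\psi^2=p_\mu$, part (i) follows.

For (ii), let $\bar g$ be the average of $g_1,\dots,g_{mB}$. The vectors $g_i^*=g_i-\Pi\bar g+s\Pi g$ are independent standard Gaussians, and they are independent of $\Pi\bar g$. The records $u_i=\mu+s\Pi g+g_i$ can be written as $\mu+\Pi\bar g+g_i^*$. Therefore
$$\mathbb E|\psi(\mathbf u)-\Psi(\mu+\Pi\bar g)|^2\le\sigma^2.$$
Take conditional expectations given $g$ inside the norm. The first term becomes $\Psi(\mu+s\Pi g)$ and the second becomes a constant. □

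### 4.2. Smoothness in the location

Now let the records lie in $\mathbb R^D\times\mathbb R^k$, and write $\mu=(z,\theta)$. Let $Q=[-R,R]^D$, and let $\chi$ be its indicator, normalized in $L_2$. Define $\mathbb R^\Omega$-valued functions of $z$ by
$$\pi_\theta(z)=\chi(z)^2p_{(z,\theta)},\qquad \Phi_\theta(z)=\chi(z)\Psi(z,\theta).$$
Thus $\pi_\theta$ is the joint density of a uniform point of $Q$ and the output. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ integrate over $z$ and sum over $\Omega$. Lemma 4.1 gives, for every $\theta$,
$$\|\Phi_\theta\|_2\le1,\qquad \|\pi_\theta-\Phi_\theta^2\|_1\le\sigma^2,\qquad \operatorname{Var}\Phi_{\theta+sg}\le\sigma^2.\tag{2}$$
By the Cauchy–Schwarz inequality,
$$\|\Phi^2-\Phi'^2\|_1\le2\|\Phi-\Phi'\|_2\quad\text{whenever }\|\Phi\|_2,\|\Phi'\|_2\le1.\tag{3}$$

Let $f_\theta(\omega)=|\widehat\Phi_\theta(\omega)|$, where the Fourier transform in $z$ is unitary. Passing from a Hilbert-valued map to its spectrum by averaging over translations is an idea from [1], also used in [3].

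**Lemma 4.2.** *If $R$ is large enough in terms of $D$ and $s$, then for every mechanism and every $\theta$,*
$$\int_{|\omega|>1/s}f_\theta(\omega)^2\,d\omega\le4\sigma^2.$$

**Proof.** Since $|\Psi|\le1$, the norm $\|\Phi_\theta(\cdot+sg)-\Phi_\theta(\cdot+sg')\|_2$ is at most
$$\|\chi\,(\Psi(\cdot+sg,\theta)-\Psi(\cdot+sg',\theta))\|_2+\|\chi(\cdot+sg)-\chi\|_2+\|\chi(\cdot+sg')-\chi\|_2.$$
The first term has mean square at most $2\sigma^2$, by Lemma 4.1. The others tend to zero in mean square as $R\to\infty$. For large $R$, Plancherel's theorem therefore gives
$$2\int\big(1-e^{-s^2|\omega|^2}\big)f_\theta(\omega)^2\,d\omega\le4\sigma^2.$$
Finally, $2(1-e^{-1})>1$. □

We fix such an $R$ from now on.

### 4.3. Clusters with hidden parameters

Let $T:\mathbb R^D\to X$ be a nonzero linear map. A *design* consists of:

- a number $\tau\ge1$;
- polynomial maps $v_1,v_2:\mathbb R^k\to\mathbb R^D$ of degree at most two;
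- a random vector $U\in\mathbb R^D$ that is a polynomial of degree at most two in Gaussian variables.

Take $\theta\sim N(0,\tau^2I_k)$, $G\in\mathbb R^D$, $g\in\mathbb R^k$ and $U$ independent, and put
$$W_y=G+U+v_y(\theta+g)\qquad(y=1,2).$$
The *separation* and *spread* of the design are
$$S=\mathbb E\|T(v_2(\theta)-v_1(\theta))\|,\qquad \nu=\max_y\mathbb E\|T(W_y-v_y(\theta))\|>0.$$

**Lemma 4.3.** *Suppose every finite $V\subset X$ has a $(1,10^{-5}/m)$-private two-category learner with sample size $m$ and error $1/8$ for $(2,\kappa)$. Put $H=c_0\kappa\ln(2m)$, where $c_0$ is a sufficiently large absolute constant. For every design with $S\ge H\nu$, there is a mechanism whose densities*
$$\Lambda_y=\mathbb E\,\pi_\theta(\cdot-W_y)$$
*satisfy $\|\Lambda_1-\Lambda_2\|_1\ge1$.*

**Proof.** We use two facts about a nonzero $X$-valued polynomial $Z$ of degree at most two in Gaussian variables:
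$$\Pr(\|Z\|>c\,t\,\mathbb E\|Z\|)\le e^{-t}\quad(t\ge1),\qquad \Pr(\|Z\|\le t\,\mathbb E\|Z\|)\le c\sqrt t\quad(t>0).$$
The first follows from the moment inequalities for Gaussian chaos [11, Section 3.2]. The second is the Carbery–Wright inequality [10].

Choose $r=c\,\nu\ln(10^5m)$ so that each event $E_y=\{\|T(W_y-v_y(\theta))\|>r\}$ has probability at most $10^{-5}/m$. Call $\theta$ *good* if
$$\Pr(E_y\mid\theta)\le\frac1{100m}\ \ (y=1,2),\qquad \|T(v_2(\theta)-v_1(\theta))\|>8\kappa r,\qquad |\theta|\le A.$$
By Markov's inequality and the second fact, $\theta$ is good with probability at least $0.99$ when $c_0$ and $A$ are large.

In the range of $T$, consider all points within distance $r$ of some $T(z+v_y(\theta))$ with $z\in Q$ and $|\theta|\le A$. Let $V$ be a finite $r$-net of this bounded set. Write $[x]$ for the nearest point of $V$ to $x$, with ties broken in a fixed order.

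The mechanism turns each record $(z',\theta')$ into an example
$$\big([T(z'+U+v_y(\theta'))],\,y\big),$$
using a fresh uniform label $y$ and a fresh $U$. It then runs the learner on $V$. It is private because each example depends on only one record.

On records drawn from $N((z,\theta),I)$, the examples have the distribution of $([T(z+W_y)],y)$ given $\theta$. Let $z\in Q$, let $\theta$ be good, and condition the examples of each label $y$ on the complement of $E_y$. The two classes then lie in balls of radius $2r$ and are more than $4\kappa r$ apart. So the conditioned distribution is $(2,\kappa)$-clustered, with $\gamma=2\kappa r$.

The conditioning changes the joint law of the sample and a test example by at most $0.02$ in total variation. Averaged over $z\in Q$ and $\theta$, the test error is therefore at most $1/8+0.02+0.01<1/4$.

Now $\Lambda_y$ is the joint density of $u=z+W_y$ and the output $h$. For the event $F=\{h([Tu])=2\}$, the test error equals $(1+\Lambda_1(F)-\Lambda_2(F))/2$. Hence $\Lambda_2(F)-\Lambda_1(F)\ge1/2$. □

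## 5. Sample size bounds

There are two main results. The first applies to all normed spaces. The second determines the privately learnable spaces within a large family.

**Theorem 5.1.** *Let $X$ be a normed space and $\kappa\ge1$. Suppose every finite $V\subset X$ has a $(1,10^{-5}/m)$-private two-category learner with sample size $m$ and error $1/8$ for $(2,\kappa)$. Then*
$$\alpha(X)\le c\,\big(m\kappa\ln(2m)\big)^6.$$
*In particular, every privately learnable space has property (α).*

By a *matrix norm* we mean a norm on the infinite real matrices with finitely many nonzero entries. It is *entrywise* if it depends only on the absolute values of the entries. Recall that a space has *finite cotype* if, for some finite $q$ and $M$, all finite families of vectors satisfy $(\sum\|x_i\|^q)^{1/q}\le M\,\mathbb E\|\sum\pm x_i\|$, with independent uniform signs.

**Theorem 5.2.** *For a matrix norm invariant under sign changes of rows and of columns, the following are equivalent:*

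*(a) the space is privately learnable;*

*(b) the space has property (α);*

*(c) the norm is equivalent to an entrywise norm of finite cotype.*

**Corollary 5.3.** *A unitarily invariant matrix norm is privately learnable if and only if it is equivalent to the Frobenius norm. For $X=S_p^n$, the hypothesis of Theorem 5.1 implies*
$$m\kappa\ln(2m)\ge c\,n^{|1/2-1/p|/6}.$$

The implication from (c) to (a) needs an algorithm. A Banach lattice is *$q$-concave with constant $M$* if $(\sum\|x_i\|^q)^{1/q}\le M\|(\sum|x_i|^q)^{1/q}\|$ for all finite families.

**Proposition 5.4.** *Let $V$ be a finite subset of a Banach lattice that is $q$-concave with constant $M$, where $q<\infty$, and put $K=(14M)^q$. For every $C$ there is an $(\varepsilon,\delta)$-private learner on $V$ with error $\beta$ for $(N,12)$ and sample size*
$$O\Big(\frac{KN^2}{\varepsilon\beta^2}\,\ln^2\frac{2KN}{\varepsilon\beta\delta}\Big).$$

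The ratio $12$ is the one appearing in [4], and the bound does not involve $C$. Applied to the Frobenius norm, the proposition shows that a constant $m$ satisfies the hypothesis of Theorem 5.1 in $S_p^n$ once $\kappa\ge12n^{|1/2-1/p|}$. So the lower bound of Corollary 5.3 is correct up to a fixed power.

Theorem 5.2 also applies to norms with no rotational symmetry. For example, the all-ones $n\times n$ matrix has cut norm $n^2$, while a Hadamard matrix has cut norm at most $n^{3/2}$. Hence the cut norm is not privately learnable.

**Proof of Theorem 5.1.** Fix an $n\times n$ array $(x_{jk})$, not all zero. Identify $\mathbb R^D$, $D=n^2$, with the $n\times n$ matrices, and put $Tz=\sum z_{jk}x_{jk}$. We use one design for each of the two inequalities in property (α).

*Step 1: bounding $\Gamma_2$.* Here the clusters differ by a hidden matrix of rank one. As in fingerprinting arguments [9], the point is that a private output cannot correlate well with a hidden parameter.

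Let $\theta=(\xi,\zeta)\in\mathbb R^{2n}$, and take
$$\tau=6H,\qquad U=0,\qquad v_1=0,\qquad v_2(\theta)=\lambda\,\xi\zeta^{\mathsf T},\qquad \lambda=\frac{\sigma s^3}{8\tau^4\ln(3/\sigma)}.$$
Then $S=\lambda\tau^2\Gamma_2$ and $\nu\le\Gamma_1+3\lambda\tau\Gamma_2$.

We show that every mechanism has $\|\Lambda_1-\Lambda_2\|_1<1$. Put $v=v_2(\theta+g)$. By (2) and (3),
$$\|\Lambda_1-\Lambda_2\|_1\le2\sigma^2+2\,\mathbb E\|\Phi_\theta-\Phi_\theta(\cdot-v)\|_2.\tag{4}$$
Let $u_\theta(\omega)=\Pr(|\langle\omega,v\rangle|>\sigma\mid\theta)$. Plancherel's theorem and Lemma 4.2 give
$$\mathbb E\|\Phi_\theta-\Phi_\theta(\cdot-v)\|_2^2\le17\sigma^2+4\int_{|\omega|\le1/s}\mathbb E\big[f_\theta(\omega)^2u_\theta(\omega)\big]\,d\omega.\tag{5}$$

For standard Gaussian $g_1,g_2\in\mathbb R^n$ and $\omega\ne0$, the singular value decomposition shows that $\mathbb E\exp(g_1^{\mathsf T}\omega g_2/(2|\omega|))\le2/\sqrt3$. Since $\theta+g$ has coordinate variance at most $2\tau^2$, it follows that
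$$\mathbb Eu_\theta(\omega)\le3\exp\Big(-\frac{\sigma s}{4\lambda\tau^2}\Big)\qquad(|\omega|\le1/s).\tag{6}$$

We must next account for the dependence of $f_\theta$ on $\theta$. Write $\theta=\theta_0+sg'$ and $\tilde\theta=\theta_0+sg''$, where $\theta_0\sim N(0,(\tau^2-s^2)I)$ and the standard Gaussians $g',g''$ are independent. These vectors have correlation $\rho=1-s^2/\tau^2$. Put $f^\circ_\theta=\mathbb E[f_{\tilde\theta}\mid\theta]$. By Jensen's inequality, Plancherel's theorem and (2),
$$\int\mathbb E(f_\theta-f^\circ_\theta)^2\,d\omega\le\mathbb E\|\Phi_\theta-\Phi_{\tilde\theta}\|_2^2\le2\sigma^2.\tag{7}$$

For fixed $\omega$, Nelson's hypercontractive inequality [21] bounds the $L_{1+\rho^{-2}}$ norm of $f^\circ_\theta$ by the $L_2$ norm of $f_\theta$. By Hölder's inequality and $0\le u_\theta\le1$,
$$\mathbb E\big[(f_\theta^\circ)^2u_\theta\big]\le\mathbb E[f_\theta^2]\,(\mathbb Eu_\theta)^{(1-\rho^2)/(1+\rho^2)}\le\mathbb E[f_\theta^2]\,(\mathbb Eu_\theta)^{s^2/\tau^2}.$$
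For $|\omega|\le1/s$, the last factor is at most $\sigma^2$, by (6) and the choice of $\lambda$. Together with (7), this bounds the integral in (5) by $(\sqrt2\sigma+\sigma)^2\le6\sigma^2$. Thus (4) gives
$$\|\Lambda_1-\Lambda_2\|_1\le2\sigma^2+2\sqrt{41}\,\sigma<1.$$

Lemma 4.3 now forces $S<H\nu$. Hence $\Gamma_1>3\lambda\tau\Gamma_2$, and so
$$\Gamma_2\le c\,(Hm)^3\,\Gamma_1.$$

*Step 2: bounding $\Gamma_1$.* Here the clusters differ by a Gaussian matrix and are blurred by noise of low rank. A learner might be able to remove this noise from its own examples. We show that its output nevertheless responds to the noise as if it were Gaussian.

Take $k=D$, $\tau=2H$ and $v_y(\theta)=(-1)^y\theta$. Put
$$L=\frac{\tau^4}{s^2}-\tau^2-2,\qquad J=\Big\lceil\frac{140L^2}{\sigma s^4}\Big\rceil,\qquad U=\sqrt{L/J}\,\sum_{t=1}^J\xi_t\zeta_t^{\mathsf T},$$
with independent standard Gaussian $\xi_t,\zeta_t\in\mathbb R^n$. Then $S=2\tau\Gamma_1$ and $\nu\le2\Gamma_1+\sqrt{LJ}\,\Gamma_2$.

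Again consider any mechanism, and fix $\theta$. Let $\widetilde\Phi$ be obtained from $\Phi_\theta$ by deleting the frequencies $|\omega|>1/s$. It is real and smooth, with all derivatives in $L_2$. Put $\tilde\pi=\widetilde\Phi^2$. By Lemma 4.2, (2) and (3),
$$\|\pi_\theta-\tilde\pi\|_1\le\sigma^2+4\sigma.\tag{8}$$

For $u\in\mathbb R^D$, let
$$a(u)=\int_{|\omega|\le1/s}\langle\omega,u\rangle^8f_\theta(\omega)^2\,d\omega.$$
Hölder's inequality gives $\|\partial_u^j\widetilde\Phi\|_2\le a(u)^{j/8}$ for $0\le j\le4$. By Leibniz's rule, $\|\partial_u^4\tilde\pi\|_1\le16\,a(u)^{1/2}$. So $\tilde\pi(\cdot-u)$ differs from its cubic Taylor polynomial in $u$ by at most $\tfrac23a(u)^{1/2}$ in $L_1$.

Let $u$ be either a summand $\sqrt{L/J}\,\xi_t\zeta_t^{\mathsf T}$ of $U$, or an $N(0,(L/J)I)$ vector. Both are symmetric with covariance $(L/J)I$, so the expected Taylor polynomials agree. The eighth moment of a standard Gaussian is $105$. Using this twice in the first case and once in the second,
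$$\mathbb E\langle\omega,u\rangle^8\le105^2(L/J)^4|\omega|^8.$$
Each expected remainder is therefore at most $70(L/J)^2s^{-4}$.

Following Lindeberg's method, replace the summands of $U$ by Gaussians one at a time. Convolution with a probability measure contracts $L_1$. So, for $U'\sim N(0,LI)$,
$$\|\mathbb E\tilde\pi(\cdot-U)-\mathbb E\tilde\pi(\cdot-U')\|_1\le\frac{140L^2}{Js^4}\le\sigma.$$
By (8), $\Lambda_y$ is then within $2\sigma^2+9\sigma$ in $L_1$ of
$$\Lambda_y'=\mathbb E\,\pi_\theta(\cdot-Y),\qquad Y=(-1)^y\theta+\sqrt{L+2}\;G.$$

Gaussian regression gives $\theta=\theta^\perp+(-1)^ybY$, where $b=\tau^2/(\tau^2+L+2)$. Here $\theta^\perp$ and $Y$ are independent, and their laws do not depend on $y$. The choice of $L$ makes $bY\sim N(0,s^2I)$. By (2) and (3),
$$\|\Lambda_1'-\Lambda_2'\|_1\le\mathbb E\|\pi_{\theta^\perp-bY}-\pi_{\theta^\perp+bY}\|_1\le2\sigma^2+4\sigma.$$
Altogether, $\|\Lambda_1-\Lambda_2\|_1\le6\sigma^2+22\sigma<1$.

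Lemma 4.3 again forces $S<H\nu$. Hence
$$\Gamma_1<\tfrac12\sqrt{LJ}\,\Gamma_2\le c\,H^6m^5\,\Gamma_2.$$

The two steps give the stated bound. For a privately learnable space, apply it with $\delta$ so small that $\delta\,m(\delta)\le10^{-5}$. □

**Proof of Proposition 5.4.** The learner privately collects useful subsets of $V$ and then selects a classifier built from them. The combination of shared randomness with (T1) follows [13,7].

*Cuts.* A *cut* is a nonempty proper subset $F\subset V$. Define the positive lattice element
$$e_F=\Big(\bigwedge_{x\in F}x-\bigvee_{x\in V\setminus F}x\Big)_+.$$
Let $\Delta(a,b)$ be the set of cuts containing exactly one of $a,b\in V$. The lattice modulus satisfies
$$|a-b|=\sum_{F\in\Delta(a,b)}e_F.$$
For real numbers this adds up the gaps between consecutive values, and a lattice identity valid for the reals holds in every vector lattice.

For a set $\mathcal S$ of cuts, put $e_{\mathcal S}=\sum_{F\in\mathcal S}e_F$ and $\phi(\mathcal S)=\|e_{\mathcal S}\|$. Then $\phi$ is monotone and subadditive, and $\phi(\Delta(a,b))=\|a-b\|$.

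For $a\ne b$ there are probability measures $\mu_{ab},\nu_{ab}$ on $\Delta(a,b)$ such that
$$\mu_{ab}(\mathcal S)\le\frac{\phi(\mathcal S\cap\Delta(a,b))}{\|a-b\|}\le M\,\nu_{ab}(\mathcal S)^{1/q}\quad\text{for all }\mathcal S.\tag{9}$$
For the first, take $\mu_{ab}(F)=x^*(e_F)/\|a-b\|$, where $x^*$ is a positive norming functional for $|a-b|$. For the second, let $\mathcal S$ be any random subset of $\Delta(a,b)$. By $q$-concavity and Minkowski's inequality,
$$\mathbb E\phi(\mathcal S)^q\le M^q\big\|(\mathbb Ee_{\mathcal S}^q)^{1/q}\big\|^q\le M^q\|a-b\|^q\max_F\Pr(F\in\mathcal S).$$
The minimax theorem then supplies $\nu_{ab}$.

*The learner.* Let $t=c\ln(2N/\beta)$, with $c$ large. Independently of the data, draw a Poisson process of points $(F,u)$, having rate $t$ on $u\in[0,K]$ for each cut $F$. A pair $a\ne b$ *nominates* the points with $u\le K\nu_{ab}(F)$. Split the sample into three batches.

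1. Apply (T1) to the labels of the first batch.
2. Split the second batch into disjoint pairs. Each pair submits the cut of a uniformly chosen point that it nominates, or a dummy item if there is none. Apply (T1) to the submissions.
3. Apply (T2) to the third batch, with the following class $\mathcal G$.

A member of $\mathcal G$ has at most $N$ indices, each carrying a released label. For each $i<j$ it has a list of at most $2t$ sets, each a released cut or the complement of one. At a point $x$, index $i$ beats $j$ if $x$ lies in more than half of these sets, and otherwise $j$ beats $i$. The classifier returns the label of the first index that beats every differently labeled index, or label $1$ if there is none.

The batches are disjoint, so the learner is $(\varepsilon,\delta)$-private.

*Accuracy.* Partition the support into at most $N$ clusters of diameter at most $\gamma/6$. Each has a single label. Call a cluster *heavy* if its mass is at least $\beta/(10N)$.

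Let $A,A'$ be heavy clusters with different labels. Fix $a_0\in A$ and $b_0\in A'$, and put $\mu=\mu_{a_0b_0}$. Since $\|a_0-b_0\|>2\gamma$, (9) gives, for $a\in A$ and $b\in A'$,
$$\mu(\Delta(a,a_0))\le\tfrac1{12},\qquad \mu(\Delta(b,b_0))\le\tfrac1{12}.\tag{10}$$
Also $\Delta(a_0,b_0)\subset\Delta(a,b)\cup\Delta(a,a_0)\cup\Delta(b,b_0)$, so (9) gives
$$\mu(\mathcal S)\le\tfrac76M\,\nu_{ab}(\mathcal S)^{1/q}+\tfrac16.$$

The set $\mathcal S_{ab}=\{F:K\nu_{ab}(F)<\mu(F)\}$ has $\nu_{ab}$-measure at most $1/K$, and hence $\mu$-measure at most $1/4$. Draw $a,b$ independently from the two clusters according to $P$. Call $F$ *popular* if $\Pr(F\notin\mathcal S_{ab})\ge1/2$. By Markov's inequality, the popular cuts have $\mu$-measure at least $1/2$.

The *committee* of $A,A'$ consists of the Poisson points $(F,u)$ with $F$ popular and $u\le\mu(F)$. A member votes for $A$ at $x$ if $F$ does not separate $x$ from $a_0$, and for $A'$ otherwise. At any point of $A\cup A'$, by (10), the wrong votes are Poisson with mean at most $t/12$, and the right votes are Poisson with mean at least $5t/12$. The number of nominations of a pair is Poisson with mean $tK$.

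By Poisson tail bounds and Markov's inequality, with probability at least $1-\beta/10$ the following hold for all such $A,A'$:

- the committee has at most $2t$ members;
- it fails to give a correct strict majority on at most $\beta/(10N^2)$ of the $P$-mass in $A\cup A'$;
- a random pair from $A\times A'$ has more than $2tK$ nominations with probability at most $1/4$.

Assume that they hold. A committee member $(F,u)$ is nominated by $(a,b)$ whenever $F\notin\mathcal S_{ab}$. So each pair in the second batch submits $F$ with probability at least
$$\Big(\frac\beta{10N}\Big)^2\frac1{8tK}.$$
Take the first two batches of size $m_1=O(KN^2t\,\varepsilon^{-1}\beta^{-2}\ln(Nt/\beta\delta))$. By Chernoff's bound and (T1), they release all heavy labels and all committee cuts, except with probability $\beta/5$.

In that case the committees define a member of $\mathcal G$ with error at most $\beta/5$. Since $\ln|\mathcal G|=O(N^2t\ln m_1)$, applying (T2) with $\eta=\beta/10$ gives expected error at most $\beta$ within the stated sample size. □

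**Proof of Theorem 5.2.** Theorem 5.1 shows that (a) implies (b).

Assume (b). We use two theorems of Maurey and Pisier [20]. A space without finite cotype contains every $\ell_\infty^d$ with distortion at most $2$. In a space of finite cotype, the expected norms of Gaussian sums and of random-sign sums are uniformly equivalent.

Each $S_\infty^n$ embeds in some $\ell_\infty^d$ with distortion at most $2$. By (1), property (α) therefore implies finite cotype.

Given a matrix $A$, apply property (α) to $x_{jk}=A_{jk}E_{jk}$, where the $E_{jk}$ are the matrix units. With independent random signs $\epsilon_j,\epsilon_k'$, and constants independent of $A$,
$$\|A\|=\mathbb E\Big\|\sum\epsilon_j\epsilon_k'x_{jk}\Big\|\asymp\mathbb E\Big\|\sum g_jg_k'x_{jk}\Big\|\asymp\mathbb E\Big\|\sum g_{jk}x_{jk}\Big\|.$$
The last expression is an entrywise norm of $A$. This proves (c). Such a use of property (α) is classical [23].

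Finally, assume (c), with $\|\cdot\|_E\le\|\cdot\|\le D_0\|\cdot\|_E$ for an entrywise norm $\|\cdot\|_E$ of finite cotype. Its completion is a Banach lattice, and a Banach lattice of finite cotype is $q$-concave for some finite $q$ [19, Section 1.f]. A distribution that is $(N,12D_0)$-clustered for $\|\cdot\|$ is $(N,12)$-clustered for $\|\cdot\|_E$. Proposition 5.4 gives (a). □

**Proof of Corollary 5.3.** The inequality follows from (1) and Theorem 5.1. The Frobenius norm is entrywise and has cotype $2$.

Conversely, a unitarily invariant norm that is equivalent to an entrywise norm is equivalent to the Frobenius norm. This is well known (compare [18,14]), and we recall the argument. Let $A$ have singular values $d_1,\dots,d_n$, padded with zeros so that $n$ is a power of two. Let $O$ be an orthogonal matrix with entries $\pm n^{-1/2}$. Then $\|A\|=\|\mathrm{diag}(d)\,O\|$. Taking absolute values of the entries of $\mathrm{diag}(d)\,O$ gives a matrix of rank at most one, with singular value $(\sum d_j^2)^{1/2}$. □

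## 6. Conclusions

The bounds of [4] show that width and covering numbers suffice for generalization in every metric space. For private learners whose sample size does not depend on the domain, they do not suffice. Separating two clusters already forces property (α), and for sign-invariant matrix norms this property is the exact criterion. In the nuclear and operator norms on $n\times n$ matrices, at any fixed $\kappa$, privacy raises the number of examples needed from a constant to at least a power of $n$.

We have not characterized the privately learnable spaces among all normed spaces. Our results place them between the spaces isomorphic to subspaces of Banach lattices of finite cotype and the spaces with property (α). It would be interesting to know whether private learnability always yields an embedding into a lattice of finite cotype. The lower bounds use domains whose diameter is large compared with the width. We have not tried to optimize the exponent in Theorem 5.1 or the dependence on $N$ in Proposition 5.4.
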